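Claude

*Autonomous unpublished manuscript*

Research Article

# Memory Bounds for Span Methods and Weak Relatively Nonexpansive Mappings in Hilbert Space

We determine how many vectors must be stored to approximate a fixed point of a weak relatively nonexpansive mapping of $\ell_2$. The methods considered form linear combinations of stored vectors and evaluate the mapping with arbitrarily small errors in its argument. Some deterministic method storing $k_n$ vectors at step $n$ converges strongly for all such mappings if and only if $k_n\to\infty$. With suitable errors, one discontinuous mapping defeats every such method of bounded memory. With exact evaluations, each deterministic version of the hybrid projection method that retains a fixed number of additional half-spaces fails for some $C^\infty$ mapping of this class. For continuous mappings, however, a different scheme converges with two stored vectors.

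## 1. Introduction

Let $H$ be a real Hilbert space, and let $T:H\to H$ have a nonempty set $F(T)$ of fixed points. Suppose that $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in F(T)$. Then $T$ is called *relatively nonexpansive* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$. It is called *weak relatively nonexpansive* if this implication holds for strongly convergent sequences [1, 2]. The second condition is automatic when $T$ is continuous.

We take the origin as the starting point of every iteration, write $P_C$ for the metric projection onto $C$, and put

$$K(s)=\{y:\|y-Ts\|\le\|y-s\|\},\qquad Q(x)=\{y:\langle y-x,x\rangle\ge0\}.\tag{1.1}$$

Each of these sets is a closed half-space or all of $H$.

The *hybrid projection method* goes back to Haugazeau [3]. In its simplest form, $x_1=0$ and

$$x_{n+1}=P_{Q(x_n)\cap K(x_n)}(0),\quad\forall n\ge1.\tag{1.2}$$

It converges strongly to $P_{F(T)}(0)$ when $T$ is relatively nonexpansive (see Bauschke and Combettes [4], and Matsushita and Takahashi [5] for Banach spaces). Only one vector passes from each step to the next.

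In 2008, Takahashi et al. [6] proposed the *shrinking projection method*, which retains every half-space. In 2012, Nammanee et al. [7] applied it, with errors, to maximal monotone operators, an equilibrium problem and weak relatively nonexpansive mappings. For one mapping of $H$, their scheme reads $x_1=0$, $C_1=H$ and

$$C_{n+1}=C_n\cap K(x_n+e_n),\qquad x_{n+1}=P_{C_{n+1}}(0),\quad\forall n\ge1.\tag{1.3}$$

They proved strong convergence whenever $e_n\to0$. The schemes in [1, 2], and later treatments of errors such as [8], also use nested sets. Thus the larger class of mappings has been handled with a memory that grows at every step.

A standard way to limit memory is to discard or aggregate constraints (see, e.g., [9]). This leads to the following scheme: $x_1=0$, $D_1=H$ and

$$C_{n+1}=D_n\cap Q(x_n)\cap K(x_n),\qquad x_{n+1}=P_{C_{n+1}}(0),\qquad D_{n+1}\supset C_{n+1},\tag{1.4}$$

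where $D_{n+1}$ is an intersection of at most $k$ closed half-spaces.

All these schemes belong to the following class. A *span method with budget* $\{k_n\}$, where the $k_n$ are positive integers, starts from $W_1=\{0\}$. At step $n$ it selects an estimate $x_n\in W_n$, a point $a_n\in W_n$ and a tolerance $\tau_n>0$. It receives $s_n$ and $Ts_n$ and then selects a linear subspace $W_{n+1}$, subject to

$$\begin{gathered}s_n=a_n+e_n,\qquad\|e_n\|\le\tau_n,\\ W_{n+1}\subset W_n+\operatorname{span}\{s_n,Ts_n\},\qquad\dim W_{n+1}\le k_{n+1}.\end{gathered}\tag{1.5}$$

Here $W_n$ is the span of the stored vectors. The method is *deterministic* if its selections are functions, of any kind, of the vectors received so far. In particular, scalar computation and scalar storage are unrestricted.

Some condition like (1.5) is needed to count vectors, since one element of $\ell_2$ can encode many others. The span condition holds for every rule that computes new vectors from the available ones and commutes with orthogonal transformations. Indeed, the output of such a rule is fixed by the reflection in the span of its inputs.

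These observations lead us to ask how far the memory of (1.3) can be reduced. In $\ell_2$, we show that a budget admits a deterministic span method converging for every weak relatively nonexpansive mapping, and all errors within its tolerances, exactly when $k_n\to\infty$. Hence the main theorem of [7] has no bounded-memory version among span methods. We also show that every deterministic instance of (1.4) fails for some $C^\infty$ mapping, without any errors. Finally, we give a scheme with two stored vectors that converges for all continuous mappings of the class.

The closest lower bounds known to us are those of Marsden et al. [10] and Blanchard et al. [11]. They trade bits of memory against the number of queries in finite-dimensional convex problems. In our setting no number of queries compensates for bounded memory. Defining the mapping in response to the method is the resisting-oracle technique of Nemirovsky and Yudin [12]. The two-vector scheme uses the idea of computing on top of stored data and then undoing the computation, which comes from register programs and catalytic computation [13, 14].

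## 2. Preliminaries and Lemmas

Let $C$ be a nonempty intersection of finitely many closed half-spaces whose normals span $A$. Then $C+A^\perp=C$. Consequently $P_C(0)\in A$, and every half-space containing $C$ has its normal in $A$. We also note that $F(T)=\bigcap_sK(s)$ is closed and convex, and that

$$\|y-x\|^2\le\|y\|^2-\|x\|^2,\quad\forall y\in Q(x).\tag{2.1}$$

The first lemma is standard (compare [4]).

**Lemma 2.1.** *Let $T$ be weak relatively nonexpansive and $p=P_{F(T)}(0)$. Let $x_1=0$ and $x_{n+1}=P_{C_{n+1}}(0)$, where $C_{n+1}$ is the intersection of $Q(x_n)$, a set $K(s_n)$, and possibly some sets $Q(x_m)$ with $m<n$. Then $p\in Q(x_n)$ for all $n$, the norms $\|x_n\|$ increase to a limit $\rho\le\|p\|$, and $x_{n+1}-x_n\to0$.*

*Proof.* The characterization of the projection gives $C_{n+1}\subset Q(x_{n+1})$. By induction, $p$ belongs to all these sets. Now apply (2.1) with $x=x_n$, first to $y=p$ and then to $y=x_{n+1}$. □

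Our lower bounds rest on a game between two players, the *mover* and the *keeper*. Fix $k\ge1$. The game takes place in $\ell_2(I)$, where $I\subset\mathbb N$ is infinite and the unit vectors are denoted by $h_i$. All vectors in the game are finitely supported.

A *position* is a pair $(z,U)$, where $z$ is a vector and $U$ is a subspace of dimension at most $k$. In each round the mover chooses a nonzero vector $v\perp U$. The keeper then chooses a subspace $U^+\subset U+\mathbb Rv$ of dimension at most $k$. The new position is $(z+v,U^+)$. The *cost* of a sequence of rounds is $\sum\|v\|^2$. For every vector $d$,

$$P_{U^+}d=P_{U^+}\Big(P_Ud+\frac{\langle d,v\rangle}{\|v\|^2}v\Big).\tag{2.2}$$

If the keeper could retain all moves, they would be orthogonal, and finite cost would force $z$ to converge. We show that, for bounded $k$, the mover can make $z$ leave every compact set at arbitrarily small cost.

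For the induction we follow a linear map $B:\mathbb R^j\to U$, updated in each round by $B^+=P_{U^+}B$. Put $\sigma(B)=\min_{|\alpha|=1}\|B\alpha\|$, with $\sigma(B)=\infty$ when $j=0$. Informally, while $\sigma(B)$ stays away from zero, $j$ of the keeper's dimensions are occupied by old information.

**Lemma 2.2.** *Let $0\le j\le k+1$ and $\gamma,\varepsilon\in(0,1)$. The mover has a strategy $\mathcal S(j,\gamma,\varepsilon)$, applicable in every $\ell_2(I)$, from every position and for every $B$ with $\|B\|\le1$, with the following properties.*

1. *It either plays infinitely many rounds or stops at a moment when $\sigma(B)\le\gamma$.*
2. *Its total cost is at most $\varepsilon$.*
3. *For each nonnegative null sequence $\omega=\{\omega_i\}$ there is $\delta>0$, depending only on $k,j,\gamma,\varepsilon,\omega$, such that every move made from a position satisfying $|\langle z,h_i\rangle|\le\omega_i$ for all $i\in I$ has length at least $\delta$.*

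*Proof.* We use downward induction on $j$. If $j=k+1$, then $\sigma(B)=0$ and the mover stops at once. Let $j\le k$, assume the assertion for $j+1$, and define $r>0$ by

$$101\,r^2\Big(2+\frac{400j}{\gamma^2}\Big)=\varepsilon.\tag{2.3}$$

*Step 1. Description of the strategy.*

The mover makes successive *attempts* to advance a distance $r$ in a new coordinate direction. At the start of an attempt, let $m$ be the number of earlier successful attempts, and put $N=2^m$ and $\eta=r/N$. Let $f$ be the direction of the last successful attempt, with $f=0$ if $m=0$. The new direction is a unit vector $d=h_i$, with $i>m$, orthogonal to $z$, $U$ and $f$.

An attempt consists of at most $N$ *cycles*. Each cycle starts with

$$\|P_Ud\|\le\tfrac1{10},\qquad\|P_Uf\|\le\tfrac1{10}\tag{2.4}$$

and has three parts.

(a) The mover plays a vector $v\perp U+\mathbb Rf$ with $\langle v,d\rangle=\eta$ and $\|v\|=10\eta$, and the keeper replies.

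(b) The mover runs $\mathcal S(j+1,\gamma/100,\eta^2)$ in $\{d,f\}^\perp$, in the manner specified in Step 2.

(c) If (b) ends, the mover applies the first of these rules that is applicable. If $\sigma(B)\le\gamma$, the whole strategy stops. If $\|P_Ud\|>1/10$, the attempt *fails*. If $N$ cycles have been completed, the attempt *succeeds*. Otherwise the next cycle begins.

After a failure or a success, a new attempt begins. All moves of an attempt are orthogonal to $f$, so $\|P_Uf\|$ does not increase, by (2.2). Together with (c), this shows that (2.4) holds at the start of every cycle. Each cycle contains at least one round, so property (1) holds.

*Step 2. Parts (a) and (b) can be carried out.*

Let $R$ be the orthogonal projection onto $\{d,f\}^\perp$. Whenever $\|P_Ud\|\le1/5$ and $\|P_Uf\|\le1/10$, we have

$$\|Ru\|\ge\tfrac9{10}\|u\|,\quad\forall u\in U.\tag{2.5}$$

Under (2.4), a vector $y=d-u-tf$ with $u\in U$ satisfies $\langle y,d\rangle\ge1-\|u\|/10$ and $\|Ry\|\ge9\|u\|/10$. Hence $\|y\|\ge9/10$. Thus the projection $b$ of $d$ onto $(U+\mathbb Rf)^\perp$ has norm at least $9/10$. To obtain the move in (a), add to $\eta b/\|b\|^2$ a suitable multiple of a unit vector $h_i$ orthogonal to $U$, $d$ and $f$. For this move,

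$$c_0:=P_{U+\mathbb Rv}\,d\quad\text{satisfies}\quad\|c_0\|\le\tfrac1{10}+\tfrac1{10}=\tfrac15.\tag{2.6}$$

After the keeper's reply we therefore have $\|P_Ud\|\le1/5$, and (2.5) still holds.

At that moment define $\widehat B:\mathbb R^{j+1}\to U$ by $\widehat B(\alpha,t)=B\alpha+tP_Ud$. By (2.5), there is a unique linear map $B':\mathbb R^{j+1}\to RU$ such that

$$\langle B'\beta,Ru\rangle=\tfrac12\langle\widehat B\beta,u\rangle,\quad\forall u\in U,\ \beta\in\mathbb R^{j+1}.\tag{2.7}$$

Moreover, $\|B'\|\le\frac12\cdot\frac65\cdot\frac{10}9<1$. In (b), the mover applies the strategy to the position $(Rz,RU)$ and the map $B'$.

Its moves are orthogonal to $RU$, $d$ and $f$, and hence to $U$. An actual reply $U^+$ gives the legal reply $RU^+\subset RU+\mathbb Rv$ in the smaller game. By (2.2), the map $\widehat B$ is updated by $\widehat B^+=P_{U^+}\widehat B$, and $\|P_Ud\|$ stays at most $1/5$. Identity (2.7) also persists: if $u^+=u+tv\in U^+$ with $u\in U$, then

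$$\langle(B')^+\beta,Ru^+\rangle=\langle B'\beta,Ru\rangle=\tfrac12\langle\widehat B\beta,u\rangle=\tfrac12\langle\widehat B^+\beta,u^+\rangle.$$

It follows that $\|\widehat B\beta\|\le2\|B'\beta\|$ throughout (b). So, if (b) ends, then

$$\sigma(\widehat B)\le\gamma/50.\tag{2.8}$$

*Step 3. A failed attempt decreases $\Phi=\operatorname{tr}(B^*B)$ by at least $\gamma^2/(400N)$.*

At a failure, $\sigma(B)>\gamma$, and $c=P_Ud$ satisfies $1/10<\|c\|\le1/5$. By (2.8), this cannot occur when $j=0$. For $j\ge1$, take a unit vector $(\alpha,t)$ with $\|B\alpha+tc\|\le\gamma/50$. Then

$$\gamma(1-|t|)\le\|B\alpha\|\le\gamma/50+|t|/5,$$

which gives $|t|\ge\gamma/2$. So $c$ lies within $1/25$ of the range of $B$, and its projection onto that range has norm at least $1/20$. Therefore

$$|B^*d|=|B^*c|\ge\gamma/20.\tag{2.9}$$

At the start of the attempt, $B^*d=0$. Consider one of its cycles, with initial map $B_0$ and final map $B_1$. Let $\Pi$ be the product of the projections onto the keeper's replies during this cycle. Then $B_1=\Pi B_0$, and the final value of $P_Ud$ is $\Pi c_0$. Put $G=\mathrm{Id}-\Pi^*\Pi$, so that $0\le G\le\mathrm{Id}$. Since $B_0^*c_0=B_0^*d$ and $\|c_0\|\le1$,

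$$|B_0^*d-B_1^*d|^2=|B_0^*Gc_0|^2\le\operatorname{tr}(B_0^*GB_0)=\operatorname{tr}(B_0^*B_0)-\operatorname{tr}(B_1^*B_1).\tag{2.10}$$

There are at most $N$ cycles. The claim follows from (2.9), (2.10) and the Cauchy–Schwarz inequality.

*Step 4. Property (2) holds.*

The quantity $\Phi$ never increases and lies in $[0,j]$. By Step 3, the sum of $1/N$ over failed attempts is at most $400j/\gamma^2$. The remaining attempts, including a possible unfinished one, have distinct values of $m$. Their sum is at most $2$. Each attempt costs at most $101N\eta^2=101r^2/N$. Now use (2.3).

*Step 5. Property (3) holds.*

A successful attempt raises $\langle z,d\rangle$ from $0$ to $N\eta=r$. This coordinate then remains unchanged until the next success. Thus, whenever $m\ge1$, we have $\langle z,h_i\rangle=r$ for some $i\ge m$.

At a position bounded by $\omega$, the number $m$ is therefore bounded in terms of $r$ and $\omega$. So $\eta$ belongs to a fixed finite set. The next move either has length $10\eta$ or is a move of $\mathcal S(j+1,\gamma/100,\eta^2)$ from $(Rz,RU)$. Since $Rz$ is also bounded by $\omega$, the induction hypothesis completes the proof. □

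Call a set $\mathcal P$ of pairs of vectors *escaping* if it contains no sequence $(z^m,v^m)$ such that $z^m$ converges strongly and $v^m\to0$.

**Lemma 2.3.** *For every $k\ge1$ and $\varepsilon\in(0,1)$, the mover has a strategy from $(0,\{0\})$ that never stops and has cost at most $\varepsilon$. The set of pairs $(z,v)$, consisting of a current vector and the next move in any play of this strategy, is escaping. In particular, in each play the vectors $z$ have no strongly convergent subsequence.*

*Proof.* Use $\mathcal S(0,1/2,\varepsilon)$. If $z^m$ converges strongly, then $\omega_i=\sup_m|\langle z^m,h_i\rangle|$ tends to zero, so property (3) applies. The last assertion follows because the moves in any one play tend to zero. □

To pass from the game to mappings, fix a unit vector $p\in H$. For $z\perp p$, put

$$L(z)=(p-z)^\perp,\qquad q(z)=P_{L(z)}p=\frac{z+\|z\|^2p}{1+\|z\|^2}.\tag{2.11}$$

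Then

$$\|p-q(z)\|^2=\frac1{1+\|z\|^2},\qquad z=\frac{q(z)-\langle q(z),p\rangle p}{1-\langle q(z),p\rangle}.\tag{2.12}$$

If $\|z\|\le1$, the last denominator is at least $1/2$. Hence, for $z^m$ in the unit ball, strong convergence of $q(z^m)$ implies that of $z^m$.

**Lemma 2.4.** *Let $\mathcal P$ be an escaping set of pairs $(z,v)$ in $p^\perp$ with $v\perp z$ and $\|z+v\|\le1$. Suppose that, for each $s\in H$, either $Ts=p$ or*

$$s\in L(z)\cap L(z+v),\qquad Ts=q(z+v)\quad\text{for some }(z,v)\in\mathcal P.\tag{2.13}$$

*Then $T$ is weak relatively nonexpansive and $F(T)=\{p\}$.*

*Proof.* No hyperplane $L(z)$ contains $p$, so $Tp=p$. In case (2.13), $Ts$ is the point nearest to $p$ in a hyperplane containing $s$. Thus $\|Ts-p\|\le\|s-p\|$. Applying the Pythagorean theorem in both hyperplanes gives

$$\|s-Ts\|^2=\|s-q(z)\|^2+\frac1{1+\|z\|^2}-\frac1{1+\|z+v\|^2}\ge\|s-q(z)\|^2+\frac{\|v\|^2}4.\tag{2.14}$$

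Let $s^m\to s$ and $s^m-Ts^m\to0$. If (2.13) held for infinitely many $m$, then (2.14) would give $v^m\to0$ and $q(z^m)\to s$ along these indices. This is impossible because $\mathcal P$ is escaping. Hence $Ts^m=p$ eventually, and $s=p$. Constant sequences show that $p$ is the only fixed point. □

## 3. Lower Bounds and Strong Convergence Theorems

We begin with the main lower bound.

**Theorem 3.1.** *Let $H=\ell_2$, $0<\theta<1$ and $\liminf_{n\to\infty}k_n<\infty$. For every deterministic span method with budget $\{k_n\}$, there are a weak relatively nonexpansive mapping $T$, with $F(T)=\{p\}$ and $\|p\|=1$, and errors $\|e_n\|\le\min\{\tau_n,2^{-n}\}$ such that*

$$\operatorname{dist}(p,W_n)\ge\theta,\quad\forall n\ge1.\tag{3.1}$$

*Moreover, $e_n=0$ unless $a_n\in\{s_1,\dots,s_{n-1}\}$. In particular, no errors are needed if the method never asks for a point at which $T$ has already been evaluated.*

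*Proof.* Write $H=\mathbb Rp\oplus X\oplus Y\oplus\mathbb Rw$, where $X$ and $Y$ are copies of $\ell_2$ and $p,w$ are unit vectors. Let $\{g_n\}$ be an orthonormal basis of $Y$. Choose $k$ such that $M=\{n:k_n\le k\}$ is infinite. Choose $\varepsilon\in(0,1/2]$ with $(1+2\varepsilon)^{-1}\ge\theta^2$. We use the strategy of Lemma 2.3 in $X$, with $k+1$ in place of $k$.

*Step 1. Construction of the answers.*

Put $z_1=0$. If $n\in M$, let $v_n$ be the mover's choice at the position

$$(P_Xz_n,U_n),\qquad U_n=P_XW_n+\mathbb RP_Xz_n.\tag{3.2}$$

If $n\notin M$, let $v_n=2^{-n}\sqrt\varepsilon\,g_n$. In both cases put $z_{n+1}=z_n+v_n$.

Choose $e_n\in\mathbb Rw$, within the stated bound, so that $s_n=a_n+e_n$ differs from $s_1,\dots,s_{n-1}$. Take $e_n=0$ whenever this is possible. Give the method $s_n$ and the answer $q(z_{n+1})$.

*Step 2. The positions (3.2) form a legal play.*

For every $n$, (1.5) and (2.11) imply

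$$P_XW_{n+1}\subset P_XW_n+\mathbb RP_Xz_{n+1}.$$

The vector $P_Xz_n$ changes only at steps in $M$. So the first position is $(0,\{0\})$, and consecutive elements $n<n'$ of $M$ satisfy $U_{n'}\subset U_n+\mathbb Rv_n$. Also, $\dim U_n\le k+1$ for $n\in M$.

*Step 3. Inequality (3.1) holds.*

We have $v_n\perp W_n+\mathbb Rz_n$ for every $n$. For $n\in M$, this is a rule of the game. For $n\notin M$, it holds because $g_n$ has not yet occurred in any answer. Consequently

$$\|z_n\|^2=\sum_{i<n}\|v_i\|^2\le2\varepsilon\le1.$$

Suppose that $W_n\subset L(z_n)$, which is true for $n=1$. Then

$$W_n+\mathbb Rw\subset L(z_n)\cap L(z_{n+1}).\tag{3.3}$$

Since the answer also belongs to $L(z_{n+1})$, we get $W_{n+1}\subset L(z_{n+1})$. Induction and (2.12) now give (3.1).

*Step 4. The answers are values of a weak relatively nonexpansive mapping.*

The points $s_n$ are distinct. Define $Ts_n=q(z_{n+1})$, and put $Ts=p$ at all other points.

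The set $\{(z_n,v_n):n\ge1\}$ is escaping. Indeed, $v_{n_m}\to0$ forces $n_m\to\infty$. The sequence $\{P_Xz_n\}$ lists the vectors of a play, each finitely many times, and so has no convergent subsequence. By (3.3), Lemma 2.4 applies. □

For bounded budgets, the mapping can be fixed before the method is chosen.

**Theorem 3.2.** *There is one weak relatively nonexpansive mapping $T$ of $\ell_2$, with a unique fixed point $p$, that has the following property. For every $k$ and every span method with constant budget $k$, errors $\|e_n\|\le\min\{\tau_n,2^{-n}\}$ can be chosen step by step so that*

$$\operatorname{dist}(p,W_n)\ge2^{-k-1},\quad\forall n\ge1.$$

*The selections of the method may be random and may depend on $T$.*

*Proof.* We first treat one value of $k$.

*Step 1. A mapping for budget $k$.*

Let $H_k=\mathbb Rp\oplus X\oplus\mathbb Rw$. Use Lemma 2.3 with $k+1$ in place of $k$ and $\varepsilon=1/2$. Let $\mathcal P$ be the set of pairs $(z,v)$ arising in plays in which always $z\in U$. This set satisfies the hypotheses of Lemma 2.4 and has cardinality at most that of $\mathbb R$.

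Composing the quotient map $\mathbb R\to\mathbb R/\mathbb Q$ with a surjection onto $\mathcal P$, we obtain a map $\chi:\mathbb R\to\mathcal P$ that takes every value on every open interval. For $s\in H_k$, write $(z,v)=\chi(\langle s,w\rangle)$ and define

$$T_ks=\begin{cases}q(z+v),&s\in L(z)\cap L(z+v),\\ p,&\text{otherwise.}\end{cases}$$

By Lemma 2.4, $T_k$ is weak relatively nonexpansive. Each of its values other than $p$ is at distance at least $1/2$ from $p$.

Given a method with budget $k$, define $z_n$ and $v_n$ by (3.2), with $M=\mathbb N$. Choose $e_n\in\mathbb Rw$, as small as required, such that $\chi(\langle a_n+e_n,w\rangle)=(z_n,v_n)$. The induction in Theorem 3.1 gives $T_ks_n=q(z_{n+1})$ and $\operatorname{dist}(p,W_n)\ge1/2$.

*Step 2. All budgets together.*

Replace $T_k$ by $s\mapsto2^{-k}T_k(2^ks)$, and call its fixed point $p_k$. Let $H=\bigoplus_kH_k$ and $p=(p_1,p_2,\dots)$. For $s=(s^1,s^2,\dots)$, let $j$ be the first index with $T_js^j\ne p_j$, and put

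$$Ts=(p_1,\dots,p_{j-1},T_js^j,s^{j+1},s^{j+2},\dots).$$

If there is no such index, put $j=\infty$ and $Ts=p$. Then $Tp=p$ and $\|Ts-p\|\le\|s-p\|$.

Consider a convergent sequence whose residuals $s-Ts$ tend to zero. Its index $j$ cannot take one finite value infinitely often. Otherwise, along that subsequence, $T_js^j$ would converge to $p_j$ while staying at distance at least $2^{-j-1}$ from it. So the indices tend to infinity, and the limit is $p$. Hence $T$ is weak relatively nonexpansive with $F(T)=\{p\}$.

Finally, the $k$th component of $Ts$ is always $s^k$ or $T_ks^k$. Thus the subspaces $P_{H_k}W_n$ obey (1.5) for $T_k$. Choosing the errors in $H_k$ as in Step 1 proves the result. □

For scheme (1.4), we need neither errors nor discontinuity.

**Theorem 3.3.** *Let $H=\ell_2$, $k\ge0$ and $0<\varepsilon<1$. Fix any deterministic rule that chooses the sets $D_{n+1}$ in (1.4) from the evaluations made so far. There is a weak relatively nonexpansive $C^\infty$ mapping $T$, with $F(T)=\{p\}$ and $\|p\|=1$, for which $\|x_n\|^2\le\varepsilon$ for all $n$ and $\{x_n\}$ has no strongly convergent subsequence. In particular, no weak cluster point of $\{x_n\}$ is a fixed point.*

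*Proof.* Write $H=\mathbb Rp\oplus X$, and use Lemma 2.3 with $k+1$ in place of $k$. Let $A_n$ be the span of the normals defining $D_n$. Put $z_1=0$ and $q_n=q(z_n)$.

*Step 1. The iterates can be made to equal $q_n$.*

Suppose that $x_n=q_n$, $p\in D_n$ and $A_n\subset L(z_n)$. These statements hold for $n=1$. Let $v_n$ be the move at $(z_n,U_n)$, where $U_n=P_XA_n+\mathbb Rz_n$. Put $z_{n+1}=z_n+v_n$, and prescribe

$$Tq_n=2q_{n+1}-q_n.\tag{3.4}$$

As $v_n\perp U_n$, the hyperplane $L(z_{n+1})$ contains $A_n$ and $q_n$. In particular, $q_{n+1}-q_n=(p-q_n)-(p-q_{n+1})$ is orthogonal to $q_n$. Hence

$$Q(x_n)=\{y:\langle y-q_{n+1},q_n\rangle\ge0\},\qquad K(x_n)=\{y:\langle y-q_{n+1},q_{n+1}-q_n\rangle\ge0\}.$$

All normals of $C_{n+1}$ lie in $L(z_{n+1})$, which is orthogonal to $p-q_{n+1}$. Since $p\in D_n$, both $p$ and $q_{n+1}$ belong to $C_{n+1}$. Adding the two displayed inequalities gives $C_{n+1}\subset Q(q_{n+1})$. Thus $x_{n+1}=q_{n+1}$.

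Moreover, $p\in D_{n+1}$ and

$$A_{n+1}\subset A_n+\operatorname{span}\{q_n,q_{n+1}\}\subset L(z_{n+1}).$$

So $U_{n+1}\subset U_n+\mathbb Rv_n$ is a legal reply, and the induction continues.

The norms $\|z_n\|$ increase strictly, and $\|q_n\|^2\le\|z_n\|^2\le\varepsilon$. By (2.12) and Lemma 2.3, the points $q_n$ are distinct and have no convergent subsequence.

*Step 2. The values (3.4) have a smooth extension.*

Put $b_n=q_{n+1}-q_n$, and let $S_n$ be the reflection in $b_n^\perp$. Since $b_n\perp p-q_{n+1}$, we have $p+S_n(q_n-p)=2q_{n+1}-q_n$.

Choose pairwise disjoint closed balls centered at the $q_n$, with positive radii less than $\|b_n\|$. These radii tend to zero, so the family is locally finite. The $n$th ball misses the hyperplane $p+b_n^\perp$. Take $C^\infty$ functions $\psi_n:H\to[0,1]$, supported in these balls, with $\psi_n(q_n)=1$. Define

$$Tx=p+\sum_n\psi_n(x)S_n(x-p).$$

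This mapping is $C^\infty$ and satisfies (3.4), $Tp=p$ and $\|Tx-p\|\le\|x-p\|$. A fixed point $x\ne p$ would satisfy $\psi_n(x)=1$ and $x\in p+b_n^\perp$ for some $n$, which is impossible. □

We now show that arbitrarily slow growth of the memory is enough.

**Theorem 3.4.** *Let $T$ be a weak relatively nonexpansive mapping of a real Hilbert space. Let $M\subset\mathbb N$ be infinite, and let $e_n\to0$. Define $x_1=0$ and*

$$C_{n+1}=K(x_n+e_n)\cap Q(x_n)\cap\bigcap_{m\in M,\ m\le n}Q(x_m),\qquad x_{n+1}=P_{C_{n+1}}(0).\tag{3.5}$$

*Then $x_n\to P_{F(T)}(0)$ strongly.*

*Proof.* Lemma 2.1 applies. For $m\in M$ and $n>m$, (2.1) gives $\|x_n-x_m\|^2\le\rho^2-\|x_m\|^2$. Since $M$ is infinite, $\{x_n\}$ is Cauchy. Let $x$ be its limit, and put $s_n=x_n+e_n$. Then $s_n\to x$ and

$$\|x_{n+1}-Ts_n\|\le\|x_{n+1}-s_n\|\to0.$$

Hence $x\in F(T)$. As $\|x\|=\rho\le\|P_{F(T)}(0)\|$, the conclusion follows. □

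For continuous mappings, two vectors suffice if $T$ is evaluated at an auxiliary point. Fix a sequence $\{(\alpha_n,\beta_n)\}\subset\mathbb Q^2$ in which every finite list of rational pairs occurs infinitely often as a block of consecutive terms.

**Theorem 3.5.** *Let $T$ be a continuous weak relatively nonexpansive mapping of a real Hilbert space, and let $e_n\to0$. Define $a_1=x_1=0$ and*

$$s_n=a_n+e_n,\qquad a_{n+1}=\alpha_na_n+\beta_nTs_n,\qquad x_{n+1}=P_{Q(x_n)\cap K(s_n)}(0).\tag{3.6}$$

*Then $x_n\to P_{F(T)}(0)$ strongly. This is a span method with $W_n=\operatorname{span}\{a_n,x_n\}$.*

*Proof.* Let $p$ and $\rho$ be as in Lemma 2.1. Let $\Omega$ be the set of points obtained from $0$ by finitely many operations $y\mapsto\alpha y+\beta Ty$ with rational coefficients. By continuity, its closure $Z$ is invariant under these operations for all real coefficients.

*Step 1. The set $Z$ contains a closed $T$-invariant linear subspace.*

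The set $V=\{v:Z+\mathbb Rv\subset Z\}$ is a closed linear subspace contained in $Z$. Let $v\in V$, $y\in Z$, $t\in\mathbb R$ and $\eta>0$. The following points belong to $Z$, each because the previous one does:

$$\eta y,\qquad\eta y+v,\qquad\eta y+v+\eta tT(\eta y+v),\qquad\eta y+\eta tT(\eta y+v),\qquad y+tT(\eta y+v).$$

Letting $\eta\to0$ gives $y+tTv\in Z$. Hence $Tv\in V$.

*Step 2. Some point $\bar x$ with $\|\bar x\|\le\rho$ belongs to $K(y)$ for every $y\in Z$.*

Let $\Omega_0\subset\Omega$ be finite. The pair $(0,0)$ resets the auxiliary point to zero. So there is a finite block of coefficients, beginning with $(0,0)$, whose error-free trajectory visits every point of $\Omega_0$. Let this block start at times $n_l\to\infty$.

By continuity and $e_n\to0$, for each $y\in\Omega_0$ there is a fixed $i$ such that $s_{n_l+i}\to y$. We have $x_{n_l+i+1}\in K(s_{n_l+i})$ and $x_{n_l+i+1}-x_{n_l}\to0$. Also,

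$$K(s)=\{x:2\langle x,s-Ts\rangle\le\|s\|^2-\|Ts\|^2\}.\tag{3.7}$$

Thus every weak cluster point of $\{x_{n_l}\}$ belongs to $K(y)$ for all $y\in\Omega_0$. Weak compactness of the ball of radius $\rho$ gives one point that works for all $y\in\Omega$. Continuity extends this to $Z$.

*Step 3. $x_n\to p$.*

Put $y=P_V\bar x$. Since $\bar x\in K(y)$ and $y-Ty\in V$, formula (3.7) gives $y\in K(y)$. This means that $Ty=y$. Hence $\|p\|\le\|y\|\le\rho$. By Lemma 2.1 and (2.1),

$$\|p-x_n\|^2\le\|p\|^2-\|x_n\|^2\to0.\qquad\square$$

Theorems 3.1 and 3.4 together characterize the sufficient budgets.

**Corollary 3.6.** *For a sequence $\{k_n\}$ of positive integers, the following statements are equivalent.*

1. *Some deterministic span method with budget $\{k_n\}$ converges strongly to a fixed point for every weak relatively nonexpansive mapping of $\ell_2$ and all errors within its tolerances.*
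2. *$k_n\to\infty$.*

*Proof.* If (2) fails, Theorem 3.1 shows that (1) fails. If (2) holds, choose $m_1<m_2<\cdots$ such that $k_n\ge j+1$ for all $n\ge m_j$. Apply (3.5) with $M=\{m_j\}$ and $\tau_n=1/n$. At step $n$, only $x_n$ and the vectors $x_{m_j}$ with $m_j\le n$ are stored, so the budget is respected. □

*Remark 3.7.* Scheme (1.3) is the case $C=E=H$, $A_i=0$, $F=0$ and $T_i=T$ of [7, Theorem 3.1]. Our lower bounds therefore apply to any span method intended to replace that theorem. Theorem 3.5 shows that the mappings in Theorems 3.1 and 3.2 cannot in general be taken continuous. Scheme (3.6) serves to locate this boundary, and we make no claim about its efficiency.

*Remark 3.8.* The errors cannot simply be omitted from Theorem 3.1. With exact evaluations, one may run (1.3) from the start for $1,2,3,\dots$ steps, keeping only the latest result between runs. This method converges, and its budget returns to $1$ infinitely often. We do not know whether a *bounded* budget suffices for all weak relatively nonexpansive mappings when evaluations are exact. By Theorem 3.1, a deterministic method achieving this would have to return exactly to points it has already evaluated.

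## References

[1] H. Zegeye and N. Shahzad, "Strong convergence theorems for monotone mappings and relatively weak nonexpansive mappings," *Nonlinear Analysis*, vol. 70, no. 7, pp. 2707–2716, 2009.

[2] Y. Su, H.-K. Xu, and X. Zhang, "Strong convergence theorems for two countable families of weak relatively nonexpansive mappings and applications," *Nonlinear Analysis*, vol. 73, no. 12, pp. 3890–3906, 2010.

[3] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, thesis, Université de Paris, 1968.

[4] H. H. Bauschke and P. L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," *Mathematics of Operations Research*, vol. 26, no. 2, pp. 248–264, 2001.

[5] S.-Y. Matsushita and W. Takahashi, "A strong convergence theorem for relatively nonexpansive mappings in a Banach space," *Journal of Approximation Theory*, vol. 134, no. 2, pp. 257–266, 2005.

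[6] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, no. 1, pp. 276–286, 2008.

[7] K. Nammanee, S. Suantai, and P. Cholamjiak, "Convergence theorems for maximal monotone operators, weak relatively nonexpansive mappings and equilibrium problems," *Journal of Applied Mathematics*, vol. 2012, Article ID 804538, 16 pages, 2012.

[8] T. Ibaraki and S. Saejung, "On shrinking projection method for cutter type mappings with nonsummable errors," *Journal of Inequalities and Applications*, vol. 2023, article 92, 2023.

[9] P. L. Combettes, "Strong convergence of block-iterative outer approximation methods for convex optimization," *SIAM Journal on Control and Optimization*, vol. 38, no. 2, pp. 538–565, 2000.

[10] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *Proceedings of the 35th Conference on Learning Theory*, 2022.

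[11] M. Blanchard, J. Zhang, and P. Jaillet, "Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal," in *Proceedings of the 36th Conference on Learning Theory*, 2023.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, NY, USA, 1983.

[13] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM Journal on Computing*, vol. 21, no. 1, pp. 54–58, 1992.

[14] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, "Computing with a full memory: catalytic space," in *Proceedings of the 46th ACM Symposium on Theory of Computing*, pp. 857–866, 2014.
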